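# Matching and TSP in the Plane Have No poly(ε⁻¹ log Δ)-Space Streaming Approximation Scheme with o(log log Δ) Passes

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In a geometric data stream, points of $\{1\dots\Delta\}^2$ are inserted and deleted one at a time. An algorithm with little memory must estimate the optimal cost of some problem on the resulting set $P$. Indyk [14] gave polylogarithmic-space algorithms in this model for five problems: minimum spanning tree (MST), facility location, $k$-median, minimum weight matching, and bi-chromatic matching. For the two matching problems his approximation factor is $O(\log\Delta)$.

The first three problems now have one-pass $(1+\epsilon)$-approximations whose space is polynomial in $\log\Delta$ and $1/\epsilon$ (and in $k$, for $k$-median) [10, 8, 11]. We call an algorithm with this accuracy and space a *fully polynomial scheme*. None has been found for matching. For the traveling salesman problem, obtaining a streaming $(1+\epsilon)$-approximation is a well-known question (see [7]). One might expect fully polynomial schemes for both, since offline they yield to randomly shifted grids [3], the tool behind the streaming algorithms.

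In this paper we show that such schemes do not exist, even without deletions and with any constant number of passes. We consider the following problems, with Euclidean distances:

- Minimum Weight Matching (MWM): estimate the least total length of a perfect matching of $P$.
- Traveling Salesman (TSP): estimate the length of a shortest closed tour through $P$.

**Our results.** We prove (Theorem 3) that a randomized $p$-pass $(1+\epsilon)$-approximation algorithm for either problem needs more than

$$\left(\frac{\log\Delta}{\log(1/\epsilon)}\right)^{\log(1/\epsilon)/(32p)}$$

bits, even if the stream only inserts distinct points. The bound holds for $\Delta^{-1/C}\le\epsilon\le 2^{-C}$, where $C$ is an absolute constant. For $p\ge2$ we also require $p\le\log\log\Delta$ and $\epsilon\le(\log\Delta)^{-Cp}$. It has three consequences, for any constant $A$:

1. One pass and $f(\epsilon)\log^A\Delta$ bits do not suffice, whatever the function $f$. The exponent of $\log\Delta$ must be $\Omega(\log(1/\epsilon))$.
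2. A scheme with $(\epsilon^{-1}\log\Delta)^A$ bits needs $\Omega(\log\log\Delta)$ passes when $\epsilon=2^{-\sqrt{\log\Delta}}$.
3. A scheme with a constant number of passes and $\epsilon^{-A}F(\Delta)$ bits for all $\epsilon$ must have $F(\Delta)=\Delta^{\Omega(1)}$.

As a by-product, the instances for MWM give the same bounds for bi-chromatic matching.

| Problem | Fully polynomial scheme with $O(1)$ passes |
|---|---|
| MST | yes [10] |
| Facility location | yes [8] |
| $k$-median | yes [11] |
| Matching (also bi-chromatic) | no (Theorem 3) |
| TSP | no (Theorem 3) |

Figure 1: The problems of [14], and TSP, in the plane.

For fixed $\epsilon$ our bound is polylogarithmic, so it does not exclude algorithms with $(\log\Delta)^{f(\epsilon)}$ bits. We do not prove a matching upper bound.

**Our techniques.** The MST cost is a sum over scales of quantities that can be estimated locally. In a matching, an alternating path can instead choose between two long routes whose costs depend on much finer scales, and such choices can be nested. We exploit this in three steps.

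- We show that the matching cost can evaluate, exactly, a formula built from additions and minima with constants. We call this problem CAPPED-SUM. A Chinese postman argument carries the construction over to TSP.
- We encode a bit by repeating it at most scales, and splitting it into random shares at $d$ secret scales out of $\ell$. A CAPPED-SUM formula recovers the bit with relative gap $2^{-O(d)}$. The $\binom{\ell}{d}$ possible codes form a chain of subspaces, which forces a one-pass algorithm to store $\Omega(\binom{\ell}{d})$ bits.
- We prove a general pass elimination lemma. If each of many consecutive independent substreams hides a bit well from $p$ passes, then $p+1$ passes learn little more than a small, non-adaptively chosen set of these bits. This lets us compose the code with itself, once per pass.

**Previous work.** Andoni et al. [1] gave an $O(1/\delta)$-approximation of planar bi-chromatic matching in roughly $\Delta^\delta$ space. That problem has no constant-size sketch with constant approximation [2], and its $l_1$-distortion is $\Theta(\log\Delta)$ [12]. For lower bounds in high dimension see [6]. We know of no earlier lower bound for planar MWM or TSP that is superpolynomial in $\epsilon^{-1}\log\Delta$.

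The closest work in technique concerns non-adaptive queries to arrays. Ben-Eliezer, Canonne, Letzter and Waingarten [5] used secret scales in a lower bound for finding monotone patterns. Newman and Varma [16] used them to show that estimating the longest increasing subsequence takes $(\log n)^{\Omega(\log(1/\epsilon))}$ such queries. Our code adapts their idea. Its one-pass analysis is the entropy argument for augmented indexing (cf. [15]). Pass elimination goes back to Guha and McGregor [13], and our lemma is similar in spirit to Unruh's presampling [17]. Amplifying hardness by XOR in order to afford a hybrid argument follows Assadi and N [4].

## 2. PRELIMINARIES

Logarithms are binary. A $(1+\epsilon)$-approximation must be within a factor $1\pm\epsilon$ of the optimum with probability at least $2/3$. We do not charge for storing random bits.

**Programs.** A *$(p,s)$-program* makes $p$ passes over a sequence of tokens of fixed length, keeping a state of $s$ bits. Its transitions may depend arbitrarily on the pass and on the position. Its final state determines an output in $[0,1]$.

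For a pair $\mathcal D=(\mathcal D_0,\mathcal D_1)$ of distributions over streams, $\mathrm{adv}(\mathcal D;p,s)$ is the largest difference between the expected outputs of a $(p,s)$-program on $\mathcal D_0$ and on $\mathcal D_1$. By averaging, randomized programs do no better than deterministic ones. We use the following form of Pinsker's inequality.

FACT 1. *If $b$ is a uniform bit, then the total variation distance between the laws of $Y$ given $b=0$ and given $b=1$ is at most $\sqrt{2I(Y;b)}$.*

**Capped sums.** An instance of CAPPED-SUM is a complete binary tree of height $h$.

- A leaf $v$ has two bits $x_v,y_v$. Its value is $x_v\oplus y_v$.
- A node $v$ of height $i\ge1$ has a *cap* $T_v\in\{0\dots2^i\}\cup\{\infty\}$. Its value is the minimum of $T_v$ and the sum of the values of its children.

We write $\mathrm{val}(v)$ for the value of $v$. The value of the instance is that of its root. Its *load* is the average, over the leaves, of the number of ancestors with a finite cap. The tokens of the stream are the bits and the caps.

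We call $\mathcal D$ an *$(h,g,\lambda)$-pair*, for an integer $g\ge1$, if:

- all its streams describe instances of height $h$ and load $\lambda$, with the tokens in the same order, and
- for some integer $a$, every instance in the support of $\mathcal D_b$ has value $a+gb$.

## 3. MATCHING

In this section we turn a CAPPED-SUM instance into a point set $P$. We first draw a network in which a shortest path computes the value. We then show that a matching gains nothing by leaving the network.

**The point set.** Give each node $v$ a binary word:

$$\omega_v=0\,x_v\,y_v\,1\,x_v\,y_v\,0\ \ \text{for a leaf},\qquad \omega_v=0\,\omega_{v'}\,\omega_{v''}\,0\ \ \text{for a node with children }v',v''.$$

At height $i$ the word has length $w_i=9\cdot2^i-2$. A *change* is a pair of unequal consecutive letters. The word of a leaf has $2+2(x_v\oplus y_v)$ changes.

Every point of $P$ has a *site* $(\alpha,\beta)\in\mathbb Z^2$, with column $\alpha$ and level $\beta$, and a *lift* $e\in\{0,1\}$. Its position is $(100\alpha,100\beta+e)$. A *domino* is a designated pair of points with adjacent sites and equal lifts. *Slot* $j$ consists of columns $2j-1$ and $2j$. To *write* a word at some level, we place horizontal dominoes in consecutive slots, using the letters as lifts. The set $P$ has two kinds of parts.

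- *The base.* Write the word of the root at level $0$, in slots $1\dots w_h$. Add two *terminals* with lift $0$ at the sites $(0,0)$ and $(2w_h+1,0)$.
- *The bridges.* Let $v$ have height $i$ and a finite cap, and let $\omega_v$ occupy slots $j+1\dots j+w_i$. Put $H_i=18\cdot2^i+4$. The two *legs* of the bridge of $v$ fill levels $1\dots H_i$ of columns $2j+2$ and $2(j+w_i)-1$ with vertical dominoes of lift $0$. Its *top* is the word $(01)^{2^i+T_v}0\cdots0$, written at level $H_i$ in slots $j+2\dots j+w_i-1$.

The top word fits and ends in $0$, since $4\cdot 2^i+1\le w_i-2$. It has $2\cdot2^i+2T_v$ changes. The bridge has $54\cdot2^i$ points, so an instance of load $\lambda$ gives

$$N=|P|=(18+54\lambda)2^h-2 .$$

Each domino is either fixed or determined by a single token.

**The network.** A *link* is a pair of points whose sites are at $l_1$ distance $1$ and which is not a domino. Its *cost* is $1$ if the lifts differ and $0$ otherwise. Legs of different bridges are at least two columns apart, and a top lies far above all bridges nested in it. So the only links join consecutive elements of the base or of one bridge, or join a leg to the base point below it.

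In particular, vertical links have cost $0$. A link of cost $e$ therefore has length $100+\tau e$, where $\tau=\sqrt{100^2+1}-100\in(0,1)$. Let $G$ be the graph whose vertices are the dominoes and the terminals, and whose edges are the links, weighted by their costs.

CLAIM 1. *The distance between the terminals in $G$ is $\Phi=2\cdot2^h+2\,\mathrm{val}(\mathrm{root})$. It is attained by a path that enters each of its dominoes at one point and leaves at the other.*

**Proof:** For $v$ of height $i$, let $G_v$ consist of the base dominoes of $\omega_v$ and the bridges of $v$ and its descendants. We show by induction that the distance in $G_v$ from the first to the last base domino is $2\cdot2^i+2\,\mathrm{val}(v)$, attained by a path of the stated kind.

For a leaf this is the number of changes. Otherwise a simple path either crosses $G_{v'}$ and then $G_{v''}$, or uses the bridge of $v$. The best costs of these two options are $2\cdot2^i+2\,\mathrm{val}(v')+2\,\mathrm{val}(v'')$ and $2\cdot 2^i+2T_v$. Both leave the first domino at its right point and enter the last domino at its left point. □

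For $q\in P$, let $\phi(q)$ be the distance in $G$ from the left terminal to the vertex containing $q$.

CLAIM 2. *For all distinct $q,q'\in P$ we have $\|q-q'\|\ge100+\tau|\phi(q)-\phi(q')|$.*

**Proof:** This is clear for dominoes and links. For any other pair, let $r$ be the $l_\infty$ distance between the sites. If $r=1$, the sites are diagonal neighbors and $\|q-q'\|\ge99\sqrt2$. If $r\ge2$, then $\|q-q'\|\ge100r-1$. In both cases $\|q-q'\|\ge100+5r$, so it suffices to show $|\phi(q)-\phi(q')|\le5r$.

Only horizontal links have positive cost. Hence $|\phi(q)-\phi(q')|\le r$ if both points are on the base or both are on the same bridge.

Otherwise, let $\bar q,\bar q'$ be the base points in the columns of $q,q'$. We show that $|\phi(q)-\phi(\bar q)|\le2r$. The difference is $0$ unless $q$ is on a top. So let $q$ be on the top of a node of height $i$, at $r_0\le w_i$ columns from the nearer leg. Walking through that leg gives $|\phi(q)-\phi(\bar q)|\le2r_0$.

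If $q'$ is not strictly between the columns of the two legs, then $r\ge r_0$. If it is, then it lies on the base, on a descendant's bridge, or on an ancestor's top. Its level then differs from $H_i$ by at least $H_i-H_{i-1}=9\cdot2^i$, so again $r\ge r_0$.

The same argument applies to $q'$, and $|\phi(\bar q)-\phi(\bar q')|\le r$. Adding the three bounds gives $5r$. □

Exchanging dominoes for links along the path of Claim 1 gives a perfect matching of length $50N+\tau\Phi$. Conversely, the union of any perfect matching with the dominoes contains a path between the terminals, since they are its only points of degree $1$. As $\phi$ is constant on dominoes, the sum of $|\phi(q)-\phi(q')|$ over the matching is at least $\Phi$. By Claim 2, the matching has length at least $50N+\tau\Phi$.

Color each point by the parity of $\alpha+\beta$. Dominoes and links join opposite colors, so our optimal matching is bi-chromatic. We have proved the following.

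THEOREM 1. *The minimum weight matching and the minimum bi-chromatic matching of $P$ both have length $50N+2\tau(2^h+\mathrm{val}(\mathrm{root}))$.*

## 4. TRAVELING SALESMAN

In this section we pass from matchings to tours. A closed walk covering a connected graph must pay for the graph and for a pairing of its odd-degree vertices [9]. We build a graph whose odd-degree vertices are $P$, and sample it densely.

**The graph.** Let $\Gamma$ be the subgraph of the unit grid formed by:

- for each site $(\alpha,\beta)$ of $P$, the boundary of the axis-parallel square centered at $(100\alpha,100\beta)$, with half-side $70$ if $\alpha+\beta$ is even and $40$ otherwise;
- for each domino, the segment between its points;
- a path between the terminals that goes down by $100$, across, and back up.

These curves share no grid edge. Indeed, the sides of the squares lie on lines with coordinate $\pm70$ or $\pm40$ modulo $100$. So collinear sides belong to equal squares whose centers are at least $200$ apart along that line. The other curves are pairwise disjoint and lie on lines with coordinate $0$ or $1$ modulo $100$. Thus the odd-degree vertices of $\Gamma$ are exactly $P$.

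Squares of adjacent sites intersect, and every other curve crosses a square, so $\Gamma$ is connected. Its length is $|\Gamma|=490N+100(2w_h+2)\le590N$. Pairing the endpoints of its open curves shows that $\mathrm{MWM}(P)\le|\Gamma|$.

For an integer $\theta\ge2$, let $Q$ consist of the $\theta^2-1$ interior points of each unit edge of $\Gamma$ at spacing $1/\theta^2$.

CLAIM 3. $\;|\Gamma|+\mathrm{MWM}(P)-8|\Gamma|/\theta\;\le\;\mathrm{TSP}(Q)\;\le\;|\Gamma|+\mathrm{MWM}(P)$.

**Proof:** Adding a perfect matching of $P$ makes $\Gamma$ Eulerian, which gives the upper bound.

For the lower bound, keep only the points of $Q$ at distance at least $1/\theta$ from both ends of their unit edge. Let $Y$ be a shortest tour of these points, so $|Y|\le\mathrm{TSP}(Q)\le2|\Gamma|$. A step of $Y$ between different unit edges has length at least $1/\theta$, so there are at most $2|\Gamma|\theta$ such steps. Removing them splits $Y$ into as many runs, each covering an interval of one unit edge.

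On a unit edge with $j$ runs, the uncovered part consists of two end pieces of length $1/\theta$ and fewer than $j$ gaps of length $1/\theta^2$. The total uncovered length is therefore $U\le4|\Gamma|/\theta$.

Subdivide $\Gamma$ and the runs at the kept points. Delete from $Y$ one copy of each covered piece of $\Gamma$, and add each uncovered piece. The resulting multigraph has length $|Y|-|\Gamma|+2U$, and its odd-degree vertices are $P$. It contains edge-disjoint paths that pair up $P$, so its length is at least $\mathrm{MWM}(P)$. □

**The reduction.** Let $\mathcal D$ be an $(h,g,\lambda)$-pair, and put

$$\gamma=\frac{g}{(1+\lambda)2^h}\ \ge\ 4^{-h}.$$

All instances of $\mathcal D$ have the same $N$ and the same $|\Gamma|$, and both are $O(g/\gamma)$. By Theorem 1, the matching costs under $\mathcal D_0$ and $\mathcal D_1$ are two fixed numbers that differ by $2\tau g$. Take $\theta=\lceil 8|\Gamma|/(\tau g)\rceil=O(1/\gamma)$. By Claim 3, the tour lengths then lie in two fixed intervals at distance at least $\tau g$.

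In both cases the relative gap is $\Omega(\gamma)$. After scaling by $\theta^2$ and translating, all points lie in an integer grid of side $O(2^h\theta^2)=O(32^h)$.

A program can feed these points to a geometric algorithm. It inserts the fixed points at the start of each pass. On reading a token, it inserts the dominoes determined by that token (for TSP, the samples of their segments and squares). No point is inserted twice, and no extra memory is needed. Finally it compares the estimate with a fixed threshold. This proves the following.

THEOREM 2. *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal D$ be an $(h,g,\lambda)$-pair, $\epsilon\le c_0\gamma$ and $\Delta\ge32^h/c_0$. If MWM, bi-chromatic matching or TSP has a $p$-pass $(1+\epsilon)$-approximation using $s$ bits on insertion-only streams of distinct points of $\{1\dots\Delta\}^2$, then $\mathrm{adv}(\mathcal D;p,s)\ge1/3$.*

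## 5. CAPPED-SUM

It remains to construct pairs with large $\gamma$ and small advantage. Fix integers $\ell\ge d\ge1$ and $t\ge0$, and put

$$m=\binom{\ell}{d},\qquad k=2^t,\qquad n=4^{t+\ell}.$$

### 5.1 Tools

**Secret scales.** We expand a bit $b$ into four bits in one of two ways:

$$\mathsf R(b)=(b,b,b,b),\qquad \mathsf X(b)=(c,\ c\oplus b,\ \bar c,\ \bar c\oplus b).$$

Here $c$ is a fresh uniform bit and $\bar c=1-c$. A *key* is a word $\sigma\in\{\mathsf R,\mathsf X\}^\ell$ with exactly $d$ letters $\mathsf X$, so there are $m$ keys. Start from $b$, and in step $i=1\dots\ell$ expand every current bit by the $i$-th letter of $\sigma$. The result is a random word $Z_\sigma(b)$ of length $4^\ell$.

Over $\mathbb F_2$, this word is an affine function of $b$ and the random bits. Its linear part is the same process with $\mathsf X(b)$ replaced by $(c,c\oplus b,c,c\oplus b)$. Let $V_\sigma$ be the image of the linear part, and let $V^0_\sigma\subseteq V_\sigma$ be its image when $b=0$. For fixed $b$, the word $Z_\sigma(b)$ is uniform on a coset of $V_\sigma^0$. For uniform $b$, it is uniform on a coset of $V_\sigma$.

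Write $\sigma<\sigma'$ if $\sigma$ has the letter $\mathsf R$ in the last position where the two keys differ. This is a total order.

CLAIM 4. *If $\sigma<\sigma'$, then $V_\sigma\subseteq V^0_{\sigma'}$.*

**Proof:** Let $i$ be that position. After step $i$, the linear process for $\sigma$ holds a word that is constant on each group of four. The linear process for $\sigma'$ can reach any such word from $b=0$. It uses zeros as its random bits before step $i$, and suitable bits $c$ in step $i$. The later steps of the two processes are the same. □

So all $2m$ spaces form a single chain. We use this twice.

CLAIM 5. *For any set $B$ of positions, there are at most $|B|$ keys $\sigma$ for which the law of $Z_\sigma(b)|_B$ depends on $b$.*

**Proof:** For such a key, the projection of $V_\sigma$ to $B$ has larger dimension than the projection of $V_\sigma^0$. Along the chain this dimension never decreases, and it is at most $|B|$. □

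CLAIM 6. *Let $x\in\{0,1\}^{4^\ell}$ and $\sigma$ be uniform and independent, let $y=x\oplus Z_\sigma(b)$, and let $M$ be an $s$-bit function of $x$. The laws of $(M,\sigma,y)$ for $b=0$ and $b=1$ are at total variation distance at most $\sqrt{2s/m}$.*

**Proof:** For a subspace $V$, let $F(V)$ be the conditional entropy of $M$ given the coset $x+V$. Then $0\le F(V)\le s$, and $F$ is monotone under inclusion.

Fix $\sigma$ and let $b$ be uniform. The word $y$ is uniform and independent of $(b,Z_\sigma(b))$. Hence, given $y$, the word $x$ is uniform on a uniformly random coset of $V_\sigma$. Given $(y,b)$, it is uniform on a uniformly random coset of $V_\sigma^0$. Therefore

$$I(M,y;b)=H(M\mid y)-H(M\mid y,b)=F(V_\sigma)-F(V^0_\sigma).$$

By Claim 4, these differences sum to at most $s$ over all keys. So $I(M,\sigma,y;b)\le s/m$, and Fact 1 applies. □

**Amplification.** Let $\kappa$ be a tuple of $4^t$ independent uniform keys. To define $Z_\kappa(b)\in\{0,1\}^n$, expand $b$ by $t$ rounds of $\mathsf X$, and encode each of the resulting $4^t$ bits with its own key. We call these $4^t$ encodings the *blocks*.

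CLAIM 7. *Fix a set $B$ of at most $m/8$ positions. With probability at least $1-2^{-k}/4$ over $\kappa$, the law of $Z_\kappa(b)|_B$ does not depend on $b$.*

**Proof:** The first $t$ rounds form a 4-ary tree whose leaves are the blocks. Given $\kappa$, call a node *exposed* if the law of its subword, restricted to $B$, depends on its bit. By Claim 5, the blocks are exposed independently, each with probability at most $1/8$.

If neither the first nor the third child of a node is exposed, then its restricted subword depends on $(b,c)$ only through the uniform bit $c\oplus b$. If neither the second nor the fourth is exposed, it depends only on $c$. In both cases the node is not exposed.

So a bound $\eta$ on the probability of exposure at one level gives the bound $4\eta^2$ at the next. The quantity $4\eta$ starts at $1/2$ and is squared $t$ times. □

**Decoding by capped sums.** The next claim shows that CAPPED-SUM can recover $b$.

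CLAIM 8. *Fix $h,\lambda$ and integers $0\le a<a+g\le2^h$. For each $\kappa$ there is a list $W_\kappa$ of caps and extra leaves that combines $n$ instances of height $h$ and load $\lambda$ into one instance of height $h+2\ell+2t+1$ and load $(\lambda+d)/2+t$. If the $i$-th instance has value $a+gz_i$, where $z$ is an outcome of $Z_\kappa(b)$, then the combined value is $a'+4^{\ell-d}gb$. Neither $a'$ nor the positions of the $n$ instances depend on $\kappa$, $z$ or $b$.*

**Proof:** We undo one expansion by placing two tree levels above four instances with values $a+gz_1,\dots,a+gz_4$.

- If $z=\mathsf R(b)$, we use infinite caps. The value is $4a+4gb$.
- If $z=\mathsf X(b)$, we cap the two lower nodes at $2a+g$. The value is $4a+g(z_1\vee z_2)+g(z_3\vee z_4)=4a+g+gb$. The load grows by $1$.

The caps are in the allowed range. The new offset and gap again satisfy the hypothesis, at height $h+2$.

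Undoing the $\ell$ steps of a block with key $\sigma$ gives a tree of height $h'=h+2\ell$. Its value is $a_\sigma+4^{\ell-d}gb'$, where $b'$ is the bit of the block. Join it, under an uncapped root, to an uncapped tree of height $h'$ with exactly $2^{h'}-a_\sigma$ leaves of value $1$. This halves the load and makes the offset $2^{h'}$ for every key.

Finally, undo the $t$ top rounds. The caps used there do not depend on $\kappa$. □

**Pass elimination.** Our last tool applies to any pair of distributions over streams.

LEMMA 1. *Let $p\ge1$ and $\mathrm{adv}(\mathcal D;p,2s)\le\delta$. Let $A$ be a deterministic $(p+1,s)$-program for streams $I_1\cdots I_nW$. There are a random variable $M$, a set $B=B(M)\subseteq\{1\dots n\}$ with $\Pr[|B|>s]\le2^{-s/2}$, and a $[0,1]$-valued function $\Psi$ with the following property. For every $z\in\{0,1\}^n$ and every fixed $W$, if the $I_i$ are drawn independently from $\mathcal D_{z_i}$, then*

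$$\big|E[A(I_1\cdots I_nW)]-E[\Psi(M,W,z|_B)]\big|\le33n\delta .$$

**Proof:** Let $K_i^e(\mu,\mu')$ be the probability that $I_i\sim\mathcal D_e$ takes $A$ from state $\mu$ to state $\mu'$ in the first pass. Corresponding rows of $K_i^0$ and $K_i^1$ are at total variation distance at most $\delta$.

Let $M=(M_0\dots M_n)$ be the Markov chain that starts in the initial state of $A$ and has transitions $K_i^0$. Let $\pi_i(\mu,\nu)$ be the probability that these transitions lead from $\mu$ at time $i$ to $\nu$ at time $n$. Define

$$\rho_i(\mu)=\frac{\pi_i(\mu,M_n)}{\pi_{i-1}(M_{i-1},M_n)},\qquad B=\{i:\rho_i(M_i)>16\}.$$

Given $M_0\dots M_{i-1}$ and $M_n$, the state $M_i$ equals $\mu$ with probability $K_i^0(M_{i-1},\mu)\rho_i(\mu)$.

*The size of $B$.* For all $\rho\ge0$ we have $\sqrt\rho\,2^{[\rho>16]}\le(1+\rho)/2$, where brackets denote an indicator. So, under the same conditioning,

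$$E\big[\rho_i(M_i)^{-1/2}\,2^{[i\in B]}\big]\le\sum_\mu K_i^0(M_{i-1},\mu)\frac{1+\rho_i(\mu)}2=1 .$$

Given $M_n=\nu$, the product of these $n$ random factors thus has expectation at most $1$. The product of the $\rho_i(M_i)$ telescopes to $1/\Pr[M_n=\nu]$. Hence

$$E[2^{|B|}]\le\sum_\nu\Pr[M_n=\nu]^{1/2}\le2^{s/2},$$

and Markov's inequality gives the bound on $|B|$.

*The hybrids.* Write $\mathcal D_e[\mu\to\mu']$ for $\mathcal D_e$ conditioned on making this first-pass transition at the position in question. If the transition is impossible under $\mathcal D_1$, we use $\mathcal D_0[\mu\to\mu']$ instead.

Experiment $j$, for $j=0\dots n$, first draws $M$. It sets $e_i=0$ if $i\le j$ and $i\notin B$, and $e_i=z_i$ otherwise. It then draws the $I_i$ independently from $\mathcal D_{e_i}[M_{i-1}\to M_i]$ and runs $A$.

The true input is obtained from experiment $0$ by drawing $M$ with transitions $K_i^{z_i}$ instead. So their expected outputs differ by at most $n\delta$. Experiment $n$ uses only $M$, $W$ and $z|_B$, and we let $\Psi$ be its expected output given these. It remains to show that experiments $j-1$ and $j$ differ by at most $32\delta$. They are identical unless $z_j=1$, which we now assume.

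*One step.* Condition on $M_0\dots M_{j-1}$, on $M_n$ and on $I_1\dots I_{j-1}$. These have the same joint law in both experiments. Whether $i<j$ belongs to $B$ is determined by the conditioned states. Hence $I_1\dots I_{j-1}$ reveal nothing further about the other states, and $M_j$ has law $K^0(\mu)\rho(\mu)$. Here we abbreviate $K^e(\mu)=K^e_j(M_{j-1},\mu)$ and $\rho=\rho_j$.

Consider the following randomized program $A'$ with input $I$. In advance, for each $\mu$ with $\rho(\mu)>0$, it draws a continuation $Y_\mu=I_{j+1}\cdots I_n$. To do so, it runs the chain from $\mu$ at time $j$, conditioned to end in $M_n$, and draws the substreams as in the experiments. Now let $\mu$ be the state to which $I$ takes $M_{j-1}$. If $0<\rho(\mu)\le16$, then $A'$ outputs

$$\frac{\rho(\mu)}{16}\cdot A(I_1\cdots I_{j-1}\,I\,Y_\mu\,W).$$

Otherwise it outputs $0$.

We claim that $A'$ is a $(p,2s)$-program. On the displayed stream, the first pass of $A$ reaches $W$ in state $M_n$, whatever $I$ is. So the state in which $A$ meets $I$ in its second pass is known in advance. In its own first pass, $A'$ simulates the first two passes of $A$ over $I$ side by side. From then on it stores $\mu$ and the current state of $A$, which suffices to simulate everything outside $I$.

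Let $\psi_e(\mu)\in[0,1]$ be the expected output of $A'$ on $\mathcal D_e[M_{j-1}\to\mu]$. The two experiments agree when $\rho(M_j)>16$, so their conditional expected outputs differ by

$$16\Big|\sum_\mu K^0(\psi_0-\psi_1)\Big|\le16\Big|\sum_\mu (K^0\psi_0-K^1\psi_1)\Big|+16\Big|\sum_\mu(K^1-K^0)\psi_1\Big| .$$

The first sum on the right is the advantage of $A'$ on $\mathcal D$. The second is at most the total variation distance between $K^0$ and $K^1$. Each is at most $\delta$. □

### 5.2 Lower bounds

**One pass.** To draw from $\mathcal D^{(1)}_b$, choose $\kappa$, then $z=Z_\kappa(b)$, and a uniform $x\in\{0,1\}^n$. Combine the $n$ leaves $(x_i,\,x_i\oplus z_i)$ by Claim 8, with $h=\lambda=a=0$ and $g=1$.

The stream lists the instance block by block. Within a block, its $4^\ell$ bits of $x$ come first, followed by all its other tokens. The constant caps above the blocks come at the end.

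LEMMA 2. *If $s\le m/128$, then $\mathrm{adv}(\mathcal D^{(1)};1,s)\le2^{-k}/4$.*

**Proof:** The part of a block that follows its bits of $x$ is a function of $(\sigma,y)$. So by Claim 6, the one-pass advantage on a single block is at most $1/8$. As in Claim 7, it suffices to show that a round of $\mathsf X$ turns an advantage bound $\eta$ into $4\eta^2$.

Let $K_j^e$ be the transition matrix of the program on the $j$-th of the four substreams, when that substream encodes $e$. Write $K_j^e=\bar K_j+(-1)^eF_j$. The matrix $\bar K_j$ is stochastic, and every row of $F_j$ has $l_1$ norm at most $\eta$. The corresponding half-difference for the concatenation is

$$E_{b,c}\big[(-1)^bK_1^{c}\,K_2^{c\oplus b}\,K_3^{\bar c}\,K_4^{\bar c\oplus b}\big].$$

Expand the product. A term survives the expectation only if it contains exactly one of $F_1,F_3$ and exactly one of $F_2,F_4$. There are four such terms, and the rows of each have norm at most $\eta^2$. □

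**More passes.** To draw from $\mathcal D_b^{(j+1)}$, choose $\kappa$ and $z=Z_\kappa(b)$. Draw the $I_i$ independently from $\mathcal D^{(j)}_{z_i}$, and output $I_1\cdots I_nW_\kappa$. By Claim 8 and induction, $\mathcal D^{(p)}$ is an $(h,g,\lambda)$-pair with

$$h=p(2\ell+2t+1),\qquad g=4^{p(\ell-d)},\qquad\lambda\le d+2t .$$

LEMMA 3. *Let $S=\lfloor m/2^{p+6}\rfloor$. If $S\ge2k+4$ and $(68n)^{p-1}\le2^k$, then $\mathrm{adv}(\mathcal D^{(p)};p,S)\le1/4$.*

**Proof:** For $j=1\dots p$, let $s_j=2^{p-j}S\le m/128$ and $\delta_j=\mathrm{adv}(\mathcal D^{(j)};j,s_j)$. Lemma 2 gives $\delta_1\le2^{-k}/4$.

Apply Lemma 1 to a $(j+1,s_{j+1})$-program for $\mathcal D^{(j+1)}$. For each $b$, its expected output is within $33n\delta_j$ of $E[\Psi(M,W_\kappa,Z_\kappa(b)|_B)]$, where $M$ is independent of $\kappa$ and $Z_\kappa(b)$. Whenever $|B|\le s_{j+1}$, Claim 7 applies to $B$. Hence

$$\delta_{j+1}\le66n\delta_j+2^{-S/2}+2^{-k}/4\le66n\delta_j+2^{-k}/2 .$$

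By induction, $\delta_j\le(68n)^{j-1}2^{-k}/4$. □

**Choosing the parameters.** Put $L=\log\Delta$ and $\Lambda=\log(1/\epsilon)$, and let $C$ be a sufficiently large constant. Assume that $C\le\Lambda\le L/C$. If $p\ge2$, assume also that $p\le\log L$ and $\Lambda\ge Cp\log L$. Take

$$\ell=\lfloor L/(30p)\rfloor,\qquad d=\lfloor\Lambda/(4p)\rfloor,$$

with $t=0$ if $p=1$, and $t=\lceil\log L\rceil$ otherwise. In both cases $p(2t+7)\le 11\Lambda/C$. We check the hypotheses of Theorem 2 and Lemma 3.

- We have $h\le L/15+11\Lambda/C\le L/10$. So $32^h\le\sqrt\Delta\le c_0\Delta$.
- We have $\log(1/\gamma)\le2pd+p(2t+1)+\log(1+d+2t)\le3\Lambda/4$. So $\epsilon\le c_0\gamma$.
- For $p\ge2$ we have $(p-1)\log(68n)\le p(2\ell+2t+7)\le L\le k$. For $p=1$ this condition is trivial.
- We have $\ell/d\ge L/(15\Lambda)\ge\sqrt{L/\Lambda}$ and $d\ge\Lambda/(8p)$. So $m\ge(\ell/d)^d\ge(L/\Lambda)^{\Lambda/(16p)}\ge2^{\Lambda/p}$.
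- For $p=1$ this gives $m\ge2^C$, while $k=1$. For $p\ge2$ it gives $m\ge L^C$, while $2^p\le L$ and $k\le2L$. In both cases $S\ge\sqrt m\ge2k+4$.

By Theorem 2, an algorithm with at most $S$ bits would give advantage at least $1/3$, contradicting Lemma 3. Since $S\ge(L/\Lambda)^{\Lambda/(32p)}$, we obtain the main result.

THEOREM 3. *There is an absolute constant $C$ such that the following holds. Let $\Delta^{-1/C}\le\epsilon\le2^{-C}$. Suppose that either $p=1$, or $2\le p\le\log\log\Delta$ and $\epsilon\le(\log\Delta)^{-Cp}$. Then every randomized $p$-pass $(1+\epsilon)$-approximation algorithm for the cost of MWM, bi-chromatic matching or TSP in $\{1\dots\Delta\}^2$ uses more than*

$$\left(\frac{\log\Delta}{\log(1/\epsilon)}\right)^{\log(1/\epsilon)/(32p)}$$

*bits, even on insertion-only streams of distinct points.*

The three consequences in the introduction follow, for $A\ge1$ and large $\Delta$.

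1. Take $p=1$ and a fixed $\Lambda\ge\max(C,33A)$. The bound grows faster than $L^A$.
2. Take $\Lambda=\sqrt L$. The scheme uses at most $2^{2A\Lambda}$ bits, while for $p\le\log L$ the bound is $2^{\Lambda\log L/(64p)}$. Hence $p\ge(\log\log\Delta)/(128A)$.
3. Take $\Lambda=L/R$, where $R=\max(C,2^{32p(A+1)})$. The bound is at least $\epsilon^{-A}\Delta^{1/R}$.

## 6. REFERENCES

[1] A. Andoni, K. Do Ba, P. Indyk, and D. Woodruff. Efficient sketches for earth-mover distance, with applications. *FOCS*, 2009.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[4] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *STOC*, 2021. Corrected version: arXiv:2104.04908.

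[5] O. Ben-Eliezer, C. Canonne, S. Letzter, and E. Waingarten. Finding monotone patterns in sublinear time. *FOCS*, 2019.

[6] X. Chen, R. Jayaram, A. Levi, and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. *STOC*, 2022.

[7] A. Czumaj, S. H.-C. Jiang, R. Krauthgamer, and P. Veselý. Streaming algorithms for geometric Steiner forest. *ICALP*, 2022.

[8] A. Czumaj, C. Lammersen, M. Monemizadeh, and C. Sohler. (1+ε)-approximation for facility location in data streams. *SODA*, 2013.

[9] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5, 1973.

[10] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. *SoCG*, 2005.

[11] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. *STOC*, 2005.

[12] C. Gartland and M. Ostrovskii. Lower estimates for L₁-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

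[13] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.

[14] P. Indyk. Algorithms for dynamic geometric problems over data streams. *STOC*, 2004.

[15] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[16] I. Newman and N. Varma. New sublinear algorithms and lower bounds for LIS estimation. *ICALP*, 2021.

[17] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
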